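# On the Cost of Weight Sharing for the Number of Linear Regions of Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of linear regions is a standard measure of what a ReLU network can express. For a one-layer convolutional neural network (CNN), Xiong et al. (2020) stated that the maximal and the average number of regions both equal an explicit sum $T$. We show that this is false for two-dimensional images, and we give an exact count $R$ that is valid for every architecture. We prove that $R=T$ for one-dimensional convolutions, and we determine all architectures with $R=T$ on images above an explicit size. In every other case, on large images with $N$ inputs and $d$ filters, we prove the sharp law $\log(T/R)=\Theta(N/d^{\kappa})$. Here $\kappa\ge2$ is an integer determined by the filter shape and the stride, and $\kappa=2$ for $3\times3$ filters of stride one on one channel. For deep CNNs we find the exact order of growth in the numbers of filters, which closes the gap between the known exponents.

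## 1. Introduction

Convolutional networks differ from fully-connected ones in two ways. Each neuron reads a small window of the previous layer, and all windows are read with the same weights. It is a basic question how much expressivity each restriction costs. For ReLU networks the question can be made precise by counting linear regions.

For fully-connected networks, Pascanu et al. (2013) obtained the one-layer maximum from the theorem of Zaslavsky (1975). Montúfar et al. (2014) constructed deep networks with many regions by folding the input space. Upper bounds were given by Raghu et al. (2017), Montúfar (2017) and Serra et al. (2018). Charisopoulos and Maragos (2018) gave an upper bound for a convolutional layer. The closest work is that of Xiong et al. (2020). Their main result, Theorem 2, is a formula for the maximal and average numbers of regions of a one-layer CNN. Their Theorem 5 gives lower and upper bounds for deep CNNs, with different exponents. A sequel treats piecewise linear activations (Xiong et al., 2024). Our comparisons refer to the 2020 paper.

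The upper bound in their one-layer theorem is correct. Their proof that it is attained applies Lemmas 6 and 7 of their supplement as though each neuron had its own parameters. In a CNN, however, the normal vectors are shifts of a few filters, and such shifts can satisfy linear relations for every choice of weights. The formula therefore accounts for locality but not for weight sharing.

**Our Contributions.**

- We give the exact maximal and average number of regions of every one-layer CNN. We prove the earlier formula in one dimension, disprove it in two, and classify the cases in which it holds on images above an explicit size (Theorem 1).
- We determine the error of that formula up to constant factors in the exponent, simultaneously in the image size and the number of filters (Theorem 2). We also give a lower bound with no unspecified constants (Theorem 3).
- For deep CNNs we prove lower and upper bounds with equal exponents. When no neuron is skipped, we also obtain bounds whose constants are absolute (Theorem 4).

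Section 2 fixes notation. Sections 3 and 4 state the one-layer and multi-layer results, Section 5 compares architectures, and Section 6 lists open questions. Full proofs are in the Supplementary Material.

## 2. Preliminary

Write $[m]=\{0,\dots,m-1\}$. We use the model of Xiong et al. (2020), which has no pooling and no padding. A CNN $\mathcal N$ has $L$ hidden layers, and layer $0$ is the input. Layer $l$ has positions $I_l=[m_l^{(1)}]\times[m_l^{(2)}]$ and $d_l$ channels, hence $n_l=|I_l|d_l$ units. For $l\ge1$ its filters have size $f_l^{(1)}\times f_l^{(2)}\times d_{l-1}$ and stride $s_l$, and each filter has one bias. Thus
$$m_l^{(i)}=\lfloor (m_{l-1}^{(i)}-f_l^{(i)})/s_l\rfloor+1 .$$

**Definition 1 (Linear Regions).** For parameters $\theta$, a linear region is a nonempty set consisting of all inputs on which each hidden pre-activation has a prescribed strict sign. The number of regions is $R_{\mathcal N,\theta}$, and $R_{\mathcal N}=\max_\theta R_{\mathcal N,\theta}$.

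For one layer we abbreviate the filter size to $f_1\times f_2\times d_0$, the stride to $s$, the number of filters to $d$, and the positions to $I=[m_1]\times[m_2]$. Put $\Phi=[f_1]\times[f_2]\times[d_0]$ and $F=|\Phi|$. The *window* at $p\in I$ is $S_p=sp+\Phi$, where shifts act on the two spatial coordinates. Let $S(P)=\bigcup_{p\in P}S_p$, and let $N=|S(I)|$ be the number of inputs that are read. Note that $|I|\le N\le F|I|$. The neuron $(p,k)\in I\times[d]$ has pre-activation
$$Z_{p,k}(x)=\sum_{v\in\Phi}w_{k,v}\,x_{sp+v}+b_k .$$
The *convolution matrix* has a row for each neuron $(p,k)$ and a column for each $u\in S(I)$. Its entry is $w_{k,u-sp}$ if $u\in S_p$, and $0$ otherwise.

**Definition 2.** Let $J$ be a set of neurons.

- $J$ is *independent* if its rows are linearly independent over the field $\mathbb R(w)$, the weights being indeterminates.
- $J$ is *matchable* if there is an injection $\pi$ from $J$ to the columns with $\pi(p,k)\in S_p$.
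- The *excess* of $J$ is $|J|$ minus the number of distinct filters that occur in $J$.

The empty set is independent. Every independent set is matchable, because a nonzero minor has a nonzero term.

## 3. The Number of Linear Regions for One-Layer CNNs

### 3.1. Exact Formulas

We first recall the earlier statement. Let $K$ be the set of nonnegative integer vectors $(t_p)_{p\in I}$ with $\sum_{p\in P}t_p\le|S(P)|$ for all $P\subseteq I$, and let
$$T(d)=\sum_{t\in K}\prod_{p\in I}\binom d{t_p}.$$
Theorem 2 of Xiong et al. (2020) asserts that $R_{\mathcal N}=\mathbb E\,R_{\mathcal N,\theta}=T(d)$. By Hall's theorem, a set with $t_p$ neurons at each position $p$ is matchable exactly when $t\in K$. So $T(d)$ is the number of matchable sets. The correct statement is as follows.

**Theorem 1.** *Let $\mathcal N$ be a one-layer ReLU CNN, and let $\theta$ be drawn from a distribution with a density.*

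*(i) We have*
$$R_{\mathcal N}=\mathbb E\,R_{\mathcal N,\theta}=\#\{\text{independent sets of neurons}\}\le T(d).$$

*(ii) We have $R_{\mathcal N}=T(d)$ if, for some $i\in\{1,2\}$, either $f_i\le s$ or $m_i=1$. The same holds if $d\le s^2d_0$.*

*(iii) We have $R_{\mathcal N}<T(d)$ if $f_1,f_2>s$, $d>s^2d_0$, and $m_i>sd_0(f_i-s)$ for $i=1,2$.*

Parts (ii) and (iii) together decide every architecture with $m_i>sd_0(f_i-s)$ for both $i$.

*Outline of the proof.* A rescaling of the filters shows that shared biases cause no accidental intersections, which gives (i). In one dimension a suitable choice of weights makes one term of each relevant minor dominant. This linear-algebra fact is essentially known in coding theory (Almeida et al., 2016, Theorem 3.3; Lieb, 2017). In two dimensions, Cramer's rule produces a dependent set that is matchable.

**Example 1.** Take a $3\times3\times1$ input, two $2\times2$ filters and stride $1$. Any $1,2,3,4$ windows cover at least $4,6,8,9$ pixels respectively. So every set of the eight neurons is matchable, and $T(2)=256$. Since convolutions commute,
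$$\sum_{p\in[2]^2}\bigl(w_{1,p}Z_{p,0}(x)-w_{0,p}Z_{p,1}(x)\bigr)$$
does not depend on $x$. This is the cross relation used in blind channel identification (Xu et al., 1995). It rules out at least one sign pattern for every $\theta$. Two generic polynomials of bidegree $(1,1)$ are coprime, so this is the only relation among the generic rows up to scaling. It involves all eight rows, and hence $R_{\mathcal N}=255$.

**Example 2.** For RGB inputs of size at least $9\times9$, with $3\times3$ filters and stride $1$, we have $R_{\mathcal N}=T(d)$ if and only if $d\le3$. The experiment in Table 1 of Xiong et al. (2020) is one-dimensional, so it falls under (ii).

### 3.2. Asymptotic Analysis

By Theorem 1, only the case $f_1,f_2>s$ remains. Fix $f_1,f_2,s,d_0$. Let $\kappa$ be the least excess of a matchable dependent set, over all image sizes and all numbers of filters. It is finite by Theorem 1(iii). Our main result shows that this single integer controls the error.

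**Theorem 2.** *Let $f_1,f_2>s$. There are constants $c,C,m_*>0$, depending only on $f_1,f_2,s,d_0$, such that*
$$c\,\frac N{d^{\kappa}}\ \le\ \log\frac{T(d)}{R_{\mathcal N}}\ \le\ C\,\frac N{d^{\kappa}}. \tag{1}$$
*The upper bound holds for all images and all $d\ge1$. The lower bound holds whenever $m_1,m_2\ge m_*$ and $d>s^2d_0$.*

*Moreover, $\kappa\ge2$ and $\kappa>d_0/2$. If $d_0=s=1$ and $f_1,f_2\ge3$, then $\kappa=2$.*

*Outline of the proof.* For the lower bound we insert copies of one matchable dependent set at many separated places. For the upper bound we assign filters at random, one position at a time. Unless $\kappa$ coincidences occur near the current position, some ring around it has none. Expanding a determinant along that ring shows that the step cannot make it vanish. The use of leading monomials is in the spirit of the isolation lemma (Mulmuley et al., 1987). The final induction follows the proof of the local lemma (Erdős and Lovász, 1975).

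**Example 3.** Take $d\ge2$ filters of size $3\times3$ and stride $1$ on an $n\times n\times1$ input, and let $n\to\infty$. Then
$$R_{\mathcal N}=T(d)\exp\bigl(-\Theta(n^2/d^2)\bigr).$$
For fixed $d$, the sum $T(d)$ is too large by a factor exponential in the number of pixels. It is asymptotically correct if and only if $d/n\to\infty$.

The next bound says that weight sharing never costs more than $F-1$ filters, whatever the image size.

**Theorem 3.** *For every one-layer CNN with $d\ge F$,*
$$T(d-F+1)\ \le\ \sum_{t\in K}\prod_{p\in I}\binom{d-F+t_p}{t_p}\ \le\ R_{\mathcal N}\ \le\ T(d).$$
*In particular, if only $d$ grows, then $R_{\mathcal N}=\gamma d^N+O(d^{N-1})$, where*
$$\gamma=\sum_{t\in K,\ \sum_p t_p=N}\ \prod_{p}\frac1{t_p!}>0 .$$

Thus the order $\Theta(d^N)$, which Xiong et al. deduced from their formula, remains true.

## 4. Bounds for Multi-Layer CNNs

Let $\sigma_0=1$ and $\sigma_l=s_1\cdots s_l$. Define the receptive fields by
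$$V_0=\{(0,0)\}\times[d_0],\qquad V_l=V_{l-1}+\sigma_{l-1}\bigl([f_l^{(1)}]\times[f_l^{(2)}]\bigr).$$
Layer $l$ depends on $N_l=|V_l+\sigma_lI_l|$ inputs. Call $\mathcal N$ *gapless* if $f_l^{(i)}\ge s_l$ and $s_l$ divides $m_{l-1}^{(i)}-f_l^{(i)}$ for all $l$ and $i$. Every CNN with all strides equal to $1$ is gapless. Put
$$\rho_l=\min(n_0,\dots,n_l),\qquad H_{\mathcal N}=\sum_{l=1}^L\rho_l\log\frac{\mathrm e\,n_l}{\rho_l}.$$

**Theorem 4.** *Let $\mathcal N$ be a ReLU CNN with $L$ hidden layers.*

*(i) If $d_l\ge|V_l|$ for all $l\ge1$, then*
$$\prod_{l=1}^L\Bigl\lfloor\frac{d_l}{|V_l|}\Bigr\rfloor^{N_l}\le R_{\mathcal N}\le\prod_{l=1}^L\sum_{i=0}^{N_l}\binom{n_l}i .$$
*Hence $R_{\mathcal N}=\Theta\bigl(\prod_l d_l^{N_l}\bigr)$ in this range when only $d_1,\dots,d_L$ vary.*

*(ii) If $\mathcal N$ is gapless and $n_l\ge16n_0$ for all $l\ge1$, then*
$$\prod_{l=1}^L\Bigl(\frac{n_l}{32n_0}\Bigr)^{n_0}\le R_{\mathcal N}\le\prod_{l=1}^L\Bigl(\frac{\mathrm e\,n_l}{n_0}\Bigr)^{n_0}.$$

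*(iii) If $\mathcal N$ is gapless and $d_l\ge2$ for all $l\ge1$, then $H_{\mathcal N}/384\le\log R_{\mathcal N}\le H_{\mathcal N}$.*

The upper bounds follow the argument of Montúfar (2017). The lower bounds use the folding of Montúfar et al. (2014), as Xiong et al. do. The additional step is to store in channels the pixels that a stride or a boundary would discard. Trading space for channels is familiar from network design (Dinh et al., 2017).

**Example 4.** Take a $32\times32\times3$ input and five layers, each with $d$ filters of size $2\times2$ and stride $2$. Theorem 5 of Xiong et al. (2020) places $R_{\mathcal N}$ between $\Omega(d^{1032})$ and $O(d^{15360})$. Theorem 4 gives $\Theta(d^{15360})$.

## 5. Expressivity Comparison of Different Architectures

### 5.1. CNNs vs. Locally Connected Networks

Suppose that each neuron of a one-layer CNN keeps its window but receives its own weights and bias. Then every matchable set is independent, and for generic biases no dependent set has a common zero. By Lemma 1 below, this network has exactly $T(d)$ regions at its maximum. So the ratio $T(d)/R_{\mathcal N}$ is precisely the cost of weight sharing. It equals $1$ for sequences, and it is $\exp(\Theta(N/d^\kappa))$ for images under the hypotheses of Theorem 2.

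### 5.2. CNNs vs. Fully-Connected Networks

The upper bounds in Theorem 4(ii) and (iii) also hold for the fully-connected network $\mathcal N'$ with layer sizes $n_0,\dots,n_L$. Under the respective hypotheses we obtain
$$R_{\mathcal N}\ge(32\mathrm e)^{-Ln_0}R_{\mathcal N'}\qquad\text{and}\qquad \log R_{\mathcal N}\ge\tfrac1{384}\log R_{\mathcal N'},$$
whatever the filter sizes and strides.

## 6. Conclusion and Future Work

We corrected the one-layer count, found the sharp order of the loss caused by weight sharing, and matched the exponents for deep CNNs. Three questions remain open.

(1) In two dimensions, Theorem 1(i) is a finite rank computation, not a closed formula. We also do not classify the small images that lie outside Theorem 1(ii) and (iii).

(2) We computed $\kappa$ only for one channel, stride one and filters of size at least $3\times3$. Its value for RGB inputs would be of interest.

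(3) We have not determined the leading constant in Theorem 4(i).

---

# Supplementary Material

## A. Preliminary on Hyperplane Arrangements

We use two classical facts.

- A family of sign vectors *shatters* a set of coordinates if it realizes every sign pattern on that set. Every family shatters at least as many sets as it has members (Pajor, 1985).
- A real affine hyperplane arrangement has $\sum_{\mathcal B}(-1)^{|\mathcal B|-\operatorname{rank}\mathcal B}$ regions. The sum is over the subarrangements with nonempty intersection, including the empty subarrangement (Zaslavsky, 1975; Stanley, 2004, Theorems 2.4 and 2.5).

**Lemma 1.** *The number of strict sign vectors of finitely many affine functions $\ell_j$ is at most the number of index sets with linearly independent gradients. Equality holds if no index set with dependent gradients has a common zero.*

*Proof.* Suppose that the gradients indexed by $J$ are dependent. Then some nontrivial combination $\sum_{j\in J}c_j\ell_j$ is constant, and after a change of sign the constant is at most $0$. No point satisfies $c_j\ell_j>0$ for all $j$ with $c_j\ne0$. So $J$ is not shattered, and the first fact gives the bound.

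Under the extra hypothesis, any constant $\ell_j$ is nonzero and can be discarded. The other functions define distinct hyperplanes. The subarrangements with nonempty intersection are exactly the independent ones, and each contributes $1$ in the second fact. ∎

## B. Proofs of Results for One-Layer CNNs

### B.1. The Exact Count

**Lemma 2.** *If $J$ is dependent, then for almost every $\theta$ the functions $Z_{p,k}$, $(p,k)\in J$, have no common zero.*

*Proof.* We may assume that $J$ is minimal dependent. Choose real weights $w$ at which its rows have rank $|J|-1$. Let $(c_{p,k})\neq0$ span the space of their linear relations.

For $\lambda\in(0,\infty)^2$, replace $w_{k,v}$ by $\lambda^vw_{k,v}$, where $\lambda^v=\lambda_1^{v_1}\lambda_2^{v_2}$. This multiplies column $u$ by $\lambda^u$ and row $(p,k)$ by $\lambda^{-sp}$. The space of relations is now spanned by $(c_{p,k}\lambda^{sp})$. The polynomial
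$$\sum_{(p,k)\in J}c_{p,k}\lambda^{sp}b_k$$
in $(\lambda,b)$ is nonzero, because its monomials are distinct. At a point where it does not vanish, the rows augmented by their biases have rank $|J|$.

Hence some maximal minor of the augmented matrix is a nonzero polynomial in $\theta$. Outside its zero set, the augmented matrix has larger rank than the coefficient matrix, so there is no common zero. ∎

*Proof of Theorem 1.* (i) Rows that are linearly independent at some real $w$ form an independent set. By Lemma 1, the number of independent sets therefore bounds $R_{\mathcal N,\theta}$ for every $\theta$. For almost every $\theta$, all independent sets remain linearly independent, and the conclusion of Lemma 2 holds for all other sets. Lemma 1 then gives equality.

(ii) We show that every matchable set $J$ is independent. Suppose first, by symmetry, that $f_2\le s$ or $m_2=1$. Positions with different second coordinates have disjoint windows, so we may assume that $p_2$ is constant on $J$.

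Number the columns of this strip lexicographically, with the first spatial coordinate most significant. The window at $p$ becomes the integer interval $[\sigma p_1,\sigma p_1+F)$, where $\sigma=sf_2d_0$. Number $\Phi$ in the same way, and set $w_{k,v}=\tau^{(dv-k)^2}$ for an indeterminate $\tau$. Give row $(p,k)$ the key $y=d\sigma p_1+k$. Distinct rows have distinct keys, and the entry of a row at a column $u$ of its window is $\tau^{(du-y)^2}$.

Fix a column set onto which $J$ can be matched. Suppose that a matching onto this set sends rows with keys $y<y'$ to columns $u>u'$. Then
$$\sigma p_1\le\sigma p_1'\le u'<u<\sigma p_1+F\le\sigma p'_1+F,$$
so the two columns can be exchanged. The exchange lowers the exponent of $\tau$ by $2d(u-u')(y'-y)>0$. Therefore the order-preserving matching is the unique term of lowest degree in the minor, and the minor is nonzero.

If $f_1,f_2>s$ and $d\le s^2d_0$, take the filters to be distinct unit vectors supported in $[s]^2\times[d_0]$. All rows are then distinct unit vectors.

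(iii) Put $r=s^2d_0$ and $D_i=sd_0(f_i-s)\ge1$. We show that
$$J_0=[D_1+1]\times[D_2+1]\times[r+1]$$
is dependent and matchable.

For each of the $r$ triples $\alpha=(a_1,a_2,c)\in[s]^2\times[d_0]$, define
$$W_{k,\alpha}(y_1,y_2)=\sum_{q:\ sq+\alpha\in\Phi}w_{k,sq+\alpha}\,y^q .$$
Its degree in $y_i$ is $g_i(\alpha)=\lfloor(f_i-1-a_i)/s\rfloor$. Since $\sum_{a\in[s]}\lfloor(f_i-1-a)/s\rfloor=f_i-s$, we have $\sum_\alpha g_i(\alpha)=D_i$. Row $(p,k)$ is the coefficient vector of $(y^pW_{k,\alpha})_\alpha$.

Let $\Delta_k$, $k\in[r+1]$, be the signed maximal minors of the $(r+1)\times r$ matrix $(W_{k,\alpha})$. Then $\sum_k\Delta_kW_{k,\alpha}=0$ for every $\alpha$. Each $\Delta_k$ has degree at most $D_i$ in $y_i$. It is nonzero, because its constant term is a determinant of distinct indeterminates. The coefficients of the $\Delta_k$ therefore give a nontrivial relation among the rows of $J_0$.

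Now let $P\subseteq[D_1+1]\times[D_2+1]$, and let $h_i$ be the number of lines parallel to axis $i$ that meet $P$. Extending $P$ first along axis $1$ and then along axis $2$ gives
$$\bigl|P+[g_1+1]\times[g_2+1]\bigr|\ge|P|+g_1h_1+g_2h_2 .$$
Also $|P|\le(D_i+1)h_i\le2D_ih_i$. Summing over $\alpha$, we obtain
$$|S(P)|\ge r|P|+D_1h_1+D_2h_2\ge(r+1)|P|.$$
By Hall's theorem, $J_0$ is matchable. ∎

### B.2. The Upper Bound in (1)

In this subsection all constants depend only on $f_1,f_2,s,d_0$. For bounded $d$ the claim follows from $T(d)\le2^{dN}$ and $R_{\mathcal N}\ge1$. We therefore assume that $d$ is large, and in particular that $d\ge2F$.

Fix $t\in K$. Create $t_p$ *original slots* at each position $p$, and match them to distinct columns in their windows. For each unmatched column, add an *extra slot* at a position whose window contains it. We now have $N$ slots matched onto $S(I)$, with at most $F$ slots at each position.

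Independently for each $p$, label the original slots at $p$ by a uniformly random tuple of distinct elements of $[d]$. For $P\subseteq I$, turn the slots into neurons as follows:

- an original slot at a position in $P$ uses its label as its filter;
- every other slot uses a new filter of its own, with new indeterminates.

Let $D(P)$ be the determinant of these $N$ rows, which is a polynomial in the weights. Put
$$a(P)=\Pr[D(P)\ne0].$$
We have $a(\emptyset)=1$. If $P'\subseteq P$, then $D(P)$ is a specialization of $D(P')$, so $D(P')=0$ implies $D(P)=0$. Among the $\prod_p\binom d{t_p}$ sets with $t_p$ neurons at each $p$, the fraction that is independent is at least $a(I)$.

Let $f=\max(f_1,f_2)$ and $h=2\kappa-1$.

**Lemma 3.** *Let $p\notin P$, and let $Q\subseteq I$ be the set of positions within sup-distance $hf$ of $p$. Then, for a constant $C_1$,*
$$a(P)-a(P\cup\{p\})\le C_1d^{-\kappa}\,a(P\setminus Q).$$

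*Proof.* Condition on the labels outside $Q$. They determine $D(P\setminus Q)$, and if it vanishes then so does $D(P)$. It is therefore enough to show that the event
$$D(P)\ne0,\qquad D(P\cup\{p\})=0 \tag{2}$$
has conditional probability $O(d^{-\kappa})$. Below, slots carry the filters that they have in $D(P\cup\{p\})$. We call a slot *labelled* if its filter is its label.

*Step 1: expansions.* For $0\le j\le h$, let $Q_j$ be the set of positions within sup-distance $jf$ of $p$, and let $B_j$ be the set of slots at these positions. For $j\ge1$, Laplace expansion along $B_j$ gives
$$D(P\cup\{p\})=\sum_U\pm M_{j,U}\,M'_{j,U}. \tag{3}$$
Here $U$ ranges over the $O(1)$ subsets of $S(Q_j)$ of size $|B_j|$. The minor $M_{j,U}$ has rows $B_j$ and columns $U$, and $M'_{j,U}$ is the complementary minor. Empty minors equal $1$. Note that $M'_{j,U}$ depends only on the labels outside $Q_j$.

Fix a monomial order, and write $\operatorname{LM}$ for the leading monomial. Consider the Laurent monomials
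$$\operatorname{LM}(M'_{j,U'})/\operatorname{LM}(M'_{j,U})$$
formed from nonzero minors. Keep only those that involve at most $2|B_j|$ variables. Call a label *$j$-special* if one of its weights occurs in one of them. There are $O(1)$ such labels, and they are determined by the labels outside $Q_j$.

*Step 2: coincidences are rare.* Reveal the labels of the labelled slots in $B_h$ one at a time, in order of decreasing distance from $p$. Call a slot a *hit* if either

- its label has already been revealed in $B_h$, or
- its label is $j$-special for some $j\ge1$ such that the slot lies in $B_j$.

Just before a slot is revealed, the labels that would make it a hit are known, and there are $O(1)$ of them. Its label is uniform on a set of size at least $d-F$. So its conditional probability of being a hit is $O(1/d)$. Since $|B_h|=O(1)$, the probability of at least $\kappa$ hits is $O(d^{-\kappa})$.

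Assume from now on that there are fewer than $\kappa$ hits. We show that (2) cannot occur. The set $B_h$ has excess less than $\kappa$. Mark every hit, and every slot that shares its filter with another slot of $B_h$. At most $2\kappa-2$ slots are marked. Hence for some $j\in\{1,\dots,h\}$, the ring $B_j\setminus B_{j-1}$ has no marked slot.

Fix this $j$ and omit it from the notation for minors. Put
$$Y=S(I\setminus Q_j),\qquad \Lambda=S(I)\setminus Y .$$
Windows at positions more than $f$ apart are disjoint, so $S(Q_{j-1})\subseteq\Lambda$. Rows outside $B_j$ vanish on $\Lambda$, so $M'_U\neq0$ implies $\Lambda\subseteq U$.

*Step 3: if $M'_U\ne0$ and $B_j$ has a matching $\pi$ onto $U$, then $M_U\ne0$.* Let $B'=\pi^{-1}(\Lambda)$, which contains $B_{j-1}$. For each $y\in Y$, adjoin to $B'$ a neuron with a new filter, at a position in $I\setminus Q_j$ whose window contains $y$. The enlarged set is matchable onto $S(I)$ and has excess less than $\kappa$. By the definition of $\kappa$, it is independent. The adjoined rows vanish on $\Lambda$, so its square matrix is block triangular. Hence the minor with rows $B'$ and columns $\Lambda$ is nonzero.

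Each $z\in B_j\setminus B'$ lies in the ring, so its filter occurs only once in $B_j$. We may therefore specialize its row to the unit vector at $\pi(z)$ without changing the other rows of $B_j$. Doing so for all such $z$ turns $M_U$, up to sign, into the nonzero minor just found.

*Step 4: the nonzero terms of (3) have distinct leading monomials.* Suppose that $U\ne U'$ give nonzero terms with the same leading monomial. The monomials $\operatorname{LM}(M_U)$ and $\operatorname{LM}(M_{U'})$ are the products $w^\pi$ and $w^{\pi'}$ of the entries along some matchings of $B_j$ onto $U$ and $U'$. Then
$$w^\pi/w^{\pi'}=\operatorname{LM}(M'_{U'})/\operatorname{LM}(M'_U), \tag{4}$$
and this quotient involves at most $2|B_j|$ variables.

Choose $u\in U\setminus U'$. Since $\Lambda\subseteq U'$, the slot $z=\pi^{-1}(u)$ lies in the ring. Its filter occurs only once in $B_j$, and $\pi'(z)\ne u$. So the variable at $(z,u)$ occurs in $w^\pi$ but not in $w^{\pi'}$, and hence it occurs in (4). If $z$ is not labelled, this variable occurs in no complementary minor, which is a contradiction. If $z$ is labelled, its label is $j$-special. Then $z$ is a hit, which is again a contradiction.

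*Step 5: conclusion.* Since $p\in Q_j$, the expansion of $D(P)$ along $B_j$ has the same complementary minors as (3). If $D(P)\ne0$, there is thus a set $U$ with $M'_U\ne0$ onto which $B_j$ can be matched. By Step 3, the sum (3) has a nonzero term. By Step 4, the sum is nonzero. ∎

Put $\varepsilon=2C_1d^{-\kappa}$, and take $d$ so large that $\varepsilon\le1/2$ and $(1-\varepsilon)^{(2hf+1)^2}\ge1/2$. We claim that
$$a(P\cup\{p\})\ge(1-\varepsilon)\,a(P)$$
for all $P$ and all $p\notin P$. Use induction on $|P|$. Adding the positions of $P\cap Q$ one at a time, the induction hypothesis gives $a(P)\ge a(P\setminus Q)/2$. Lemma 3 then proves the claim.

It follows that $a(I)\ge(1-\varepsilon)^{|I|}\ge \mathrm e^{-2\varepsilon N}$. Summing over $t\in K$ gives $R_{\mathcal N}\ge \mathrm e^{-2\varepsilon N}T(d)$. ∎

### B.3. The Lower Bound in (1)

Let $J_0$ be a matchable dependent set of $g$ neurons that uses $r_0\le d$ filters. Suppose that its positions lie in a box $Q$, and match it onto a column set $G$. If $m_1,m_2$ are at least the side lengths of $Q$, then $I$ contains $M\ge c_0N$ translates $Q_1,\dots,Q_M$ of $Q$ such that the sets $S(Q_i)$ are pairwise disjoint. Here $c_0>0$ does not depend on $m_1,m_2,d$. Let $G_i$ be the corresponding translates of $G$. By renaming filters we obtain $\binom d{r_0}$ distinct copies of $J_0$ in each $Q_i$, one for each set of $r_0$ filters.

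Fix a matching for every independent set. Choose an independent set $J$, a set $X\subseteq\{1,\dots,M\}$, and one copy of $J_0$ in $Q_i$ for each $i\in X$. Delete from $J$ the neurons matched into $\bigcup_{i\in X}G_i$, and add the chosen copies. The resulting set $J'$ is matchable.

The set $J'$ determines $X$, because its part at $Q_i$ is dependent exactly when $i\in X$. To recover the remaining choices, it suffices to specify two things for each $i\in X$.

- For each of the at most $F|Q|$ neurons of $J'$ at $Q_i$, whether it comes from the copy, from the undeleted part of $J$, or from both.
- For each of the $g$ columns of $G_i$, which neuron of $J$ was matched to it, if any. There are at most $1+Fd$ possibilities per column.

Summing over $X$ gives
$$T(d)\ge R_{\mathcal N}(1+\eta)^M,\qquad \eta=\frac{\binom d{r_0}}{3^{F|Q|}(1+Fd)^g}\ge c_1d^{-(g-r_0)},$$
where $c_1>0$ does not depend on $m_1,m_2,d$.

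Taking a fixed $J_0$ of excess $g-r_0=\kappa$ proves the lower bound for $d\ge r_0$. For the finitely many $d$ with $s^2d_0<d<r_0$, use instead the set from the proof of Theorem 1(iii), and decrease $c$. ∎

### B.4. The Value of $\kappa$

Let $J$ have excess $x$ and a matching $\pi$. Let $J_1$ consist of the neurons that share their filter with another neuron of $J$, so that $|J_1|\le2x$. Specialize every other row to the unit vector at its matched column. This shows that $J$ is independent whenever the minor with rows $J_1$ and columns $\pi(J_1)$ is nonzero.

No variable occurs twice in a row or in a column of the convolution matrix. If $x\le1$, the minor is empty or has size $2\times2$, and in the latter case its two terms cannot cancel. Hence $\kappa\ge2$.

If $2x\le d_0$, compose $\pi$ with a permutation of the channels at each pixel, so that the columns in $\pi(J_1)$ have distinct channels. The result is still a matching. All nonzero entries of the minor are now distinct variables, so the minor is nonzero. Hence $\kappa>d_0/2$.

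Finally let $d_0=s=1$ and $a_i=f_i-1\ge2$. Place the origin at the centre of a $(2f_1+1)\times(2f_2+1)$ image. Put
$$u_1=(a_1,0),\quad u_2=(0,a_2),\quad u_3=-u_1,\quad u_4=-u_2,$$
$$Y=\{y:|y_1|<a_1,\ |y_2|<a_2\}\ \cup\ \{y:1\le|y_1|\le f_1,\ 1\le|y_2|\le f_2\}.$$
Since $2a_i-1\ge f_i$, the set $Y$ is a union of windows. For each $y\in Y$, take a neuron with a filter of its own, whose window contains $y$ and lies in $Y$.

The four closed quadrants of the box $[-a_1,a_1]\times[-a_2,a_2]$ are windows. The only points of this box outside $Y$ are $u_1,\dots,u_4$. Place one further filter on the first and third quadrants, and another on the second and fourth. On the columns $u_1,\dots,u_4$, these four rows are
$$r_1=(\alpha,\beta,0,0),\quad r_2=(0,\delta,\gamma,0),\quad r_3=(0,0,\beta,\alpha),\quad r_4=(\delta,0,0,\gamma),$$
where $\alpha,\beta$ and $\gamma,\delta$ are corner weights of the two filters. They satisfy
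$$\delta r_1+\gamma r_3=\beta r_2+\alpha r_4 .$$
All $|Y|+4$ rows are supported on $Y\cup\{u_1,\dots,u_4\}$. Their square matrix is block triangular with a singular diagonal block, so they are dependent. They are matchable: send the neuron chosen for $y$ to $y$, and the neuron on quadrant $j$ to $u_j$. The excess is $2$, so $\kappa=2$. This completes the proof of Theorem 2. ∎

### B.5. Proof of Theorem 3

We count the nonzero values of a multilinear form one argument at a time, in the manner of Alon and Füredi (1993). Choose real filters $w_k\in\mathbb R^F$ such that any $F$ of them form a basis.

Fix $t\in K$, and place $t_p$ arbitrary vectors of $\mathbb R^F$ in the window $S_p$ for each $p$. The minor on the columns of a matching is a nonzero multilinear form in these vectors. It is alternating in the vectors at each position. We substitute filters for its arguments one at a time, position by position, keeping the remaining form nonzero.

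Suppose that $j$ arguments remain at the current position. Choose values $v_1,\dots,v_j$ for them, and values for all later arguments, at which the form is nonzero. The vectors whose substitution into the next argument makes the remaining form vanish identically form a subspace. By alternation, this subspace meets the $j$-dimensional span of $v_1,\dots,v_j$ only in $0$. It therefore has dimension at most $F-j$, and contains at most $F-j$ of the filters. So at least $d-F+j$ choices are available.

This yields at least $\prod_p\prod_{j=1}^{t_p}(d-F+j)$ ordered choices. By alternation, each uses distinct filters at each position, and so gives an independent set. Each set arises at most $\prod_pt_p!$ times. Summing over $t$ and applying Theorem 1(i) gives the middle inequality. The first inequality holds term by term, and the last is part of Theorem 1(i).

Every $t\in K$ satisfies $\sum_pt_p\le N$. Equality is attained by assigning each column to a window that contains it. So $T$ is a polynomial of degree $N$ with leading coefficient $\gamma>0$, and the asymptotic formula follows. ∎

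## C. Proofs of Results for Multi-Layer CNNs

**Lemma 4.** *Let $O_0=V_0$. For $1\le l\le L$, let*
$$O_l\subseteq O_{l-1}+\sigma_{l-1}\bigl([f_l^{(1)}]\times[f_l^{(2)}]\bigr),\qquad 1\le|O_l|\le d_l .$$
*Put $A_l=O_l+\sigma_lI_l$ and $q_l=\lfloor d_l/|O_l|\rfloor$. Then $R_{\mathcal N}\ge\prod_{l=1}^Lq_l^{|A_l|}$.*

*Proof.* The function
$$\phi_q(y)=\max(qy,0)+2\sum_{j=1}^{q-1}(-1)^j\max(qy-j,0)$$
maps each interval $(j/q,(j+1)/q)$, $j\in[q]$, affinely onto $(0,1)$. Let $\psi_0$ be the identity, and let $\psi_l=\phi_{q_l}\circ\psi_{l-1}$.

In layer $l$ use one channel for each $(o,j)\in O_l\times[q_l]$, with pre-activation at position $p$ equal to
$$q_l\,\psi_{l-1}(x_{\sigma_lp+o})-j .$$
Give the unused channels zero weights and bias $1$.

To see that this is a convolutional layer, write $o=o'+\sigma_{l-1}a$, where $o'\in O_{l-1}$ and $a$ is a filter offset. Then $\sigma_lp+o=\sigma_{l-1}(s_lp+a)+o'$. For $l=1$ the required value is an input at position $s_1p+a$. For $l>1$ it is, by induction and the formula for $\phi_{q_{l-1}}$, a linear combination of the outputs of the channels $(o',\cdot)$ at position $s_lp+a$. The coefficients do not depend on $p$. The same identity shows that $A_l\subseteq A_{l-1}$.

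For $u\in A_1$, let $l$ be the last layer with $u\in A_l$. Choose $x_u$ in one of the $q_1\cdots q_l$ open intervals of equal length that subdivide $(0,1)$. All pre-activations are then nonzero. Their signs, read layer by layer, determine the chosen interval for every $u$. So the $\prod_lq_l^{|A_l|}$ choices give distinct regions. ∎

A *packet* at level $l$ is a pair $(o,P)$, where $o\in V_l$ and $P=P_1\times P_2\subseteq I_l$ is a product of nonempty intervals with $|P_i|+1\ge m_l^{(i)}/2$. It *carries* the inputs $o+\sigma_lP$. Since $2|P_i|\ge|P_i|+1$, every packet carries at least $|I_l|/16$ inputs.

**Lemma 5.** *In a gapless CNN, the inputs carried by a packet $(o,P)$ at level $l-1$ can be partitioned among packets at level $l$ whose offsets lie in $o+\sigma_{l-1}([f_l^{(1)}]\times[f_l^{(2)}])$.*

*Proof.* We treat each axis separately and take products. Write $m',m,f,s$ for $m_{l-1}^{(i)},m_l^{(i)},f_l^{(i)},s_l$. Then $m'=s(m-1)+f\ge sm$.

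Split $P_i$ into its nonempty residue classes modulo $s$. A class of size $\lambda$ satisfies $\lambda+1\ge(|P_i|+1)/s\ge m/2$. If $\lambda>m$, cut the class into $\lceil\lambda/m\rceil$ consecutive runs whose sizes differ by at most one. Their average size lies in $(m/2,m]$. Thus every resulting run has a size $\lambda'$ with $\lambda'\le m$ and $\lambda'+1\ge m/2$.

It remains to write each run as $a+sP'$, with $a\in[f]$ and $P'$ an interval in $[m]$. Let $j$ be the first element of the run. Take the largest $a\in[f]$ with $a\le j$ and $a\equiv j\pmod s$, which exists because $f\ge s$. If $a=j$, then $P'=[\lambda']$. Otherwise $a+s\ge f$, so $a+sm\ge m'$, and again $P'\subseteq[m]$. ∎

*Proof of Theorem 4.* On a region of the first $l-1$ layers, the pre-activations of layer $l$ are $n_l$ affine functions. They depend on at most $N_l$ inputs and factor through every earlier layer. So their gradients span a space of dimension at most $\min(N_l,\rho_l)$. Lemma 1 gives
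$$R_{\mathcal N}\le\prod_{l=1}^L\ \sum_{i\le\min(N_l,\rho_l)}\binom{n_l}i .$$
Together with $\sum_{i\le\rho}\binom ni\le(\mathrm en/\rho)^\rho$ for $1\le\rho\le n$, this proves all three upper bounds. The same argument applies to fully-connected networks, with $N_l=n_0$. We turn to the lower bounds.

(i) Apply Lemma 4 with $O_l=V_l$.

For (ii) and (iii), start with the $d_0$ packets $(o,I_0)$, $o\in V_0$. At each level, split the packets by Lemma 5, and then possibly discard some. Suppose that $g_l$ packets remain at level $l$, carrying $a_l$ inputs in total. They carry disjoint sets, so
$$g_l|I_l|/16\le a_l\le g_l|I_l| .$$
Take $O_l$ to be their set of offsets. If $1\le g_l\le d_l$ for all $l$, then Lemma 4 gives
$$R_{\mathcal N}\ge\prod_{l=1}^L\lfloor d_l/g_l\rfloor^{a_l},\qquad \lfloor d_l/g_l\rfloor\ge\frac{d_l}{2g_l}\ge\frac{n_l}{32a_l}. \tag{5}$$

(ii) Discard nothing. Then $a_l=n_0$ and $g_l\le16n_0/|I_l|\le d_l$, so (5) is the required bound.

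(iii) Whenever there are more than $\lfloor d_l/2\rfloor$ packets at level $l$, keep exactly that many. Since $\lfloor d_l/2\rfloor\ge d_l/3$, we have
$$\min(a_{l-1},n_l/48)\le a_l\le\min(a_{l-1},n_l).$$
By induction, $\rho_l/48\le a_l\le\rho_l$. The integer $q=\lfloor d_l/g_l\rfloor$ is at least $2$, so (5) gives
$$\mathrm e\,n_l/\rho_l\le32\,\mathrm e\,q\le2^7q\le q^8 .$$
Therefore $a_l\log q\ge\frac1{384}\rho_l\log(\mathrm e\,n_l/\rho_l)$. Summing over $l$ completes the proof. ∎
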